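# A Short Proof for Generalized Convex Multiplicative Programming via Quasiconcave Minimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jaumard, Meyer and Tuy showed that minimizing a convex function plus a product of $k$ positive convex functions over a compact convex set is equivalent to a quasiconcave problem in $k$ variables, and that a conical branch-and-bound algorithm solves the latter. We give a short proof of both statements, based on the arithmetic–geometric mean inequality and one comparison inequality. For a positive tolerance, the proof also bounds the number of iterations and extends to nonnegative factors.

**Key words:** Multiplicative programming, quasiconcave minimization, conical algorithm, convergence.

## 1. Introduction

This paper concerns the problem

$$(GCMP)\qquad f^*=\min_{x\in G}\Big(f(x)=f_0(x)+\prod_{i=1}^k f_i(x)\Big).$$

Here $G\subset\mathbb R^n$ is nonempty, compact and convex, $f_0,\dots,f_k:\mathbb R^n\to\mathbb R$ are convex, and $k\ge2$. The factors $f_1,\dots,f_k$ are positive on $G$, except in Section 4.2, where they may vanish.

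For $f_0=0$, Kuno *et al.* [5] obtained a reduction to concave minimization in $k$ variables. The general case is due to Jaumard *et al.* [3], whose main result has two parts: an equivalence with a quasiconcave problem [3, Theorem 3], and the correctness and convergence of a conical algorithm for that problem [3, Theorem 15].

Their proof starts from the Karush–Kuhn–Tucker conditions and shows separately that the reduced objective is quasiconcave, continuous and increasing. It then extracts an infinite sequence of nested cones and follows the associated points and tangent hyperplanes to the limit, once for each of two bounding methods. We know of no other proof for this algorithm. The general theory of Horst and Tuy [2] leaves to be checked the essential point, namely that the bounds become tight.

Several of our tools are borrowed. Parametrizing a product through the arithmetic–geometric mean (AM–GM) inequality is classical, and we claim no novelty for that step; see Qian *et al.* [7] for a recent use. The estimate for bisections goes back to Kearfott [4] and Tuy [8], and is reproved for completeness. Mittal and Schulz [6] combine monotonicity with a scaling condition $g(\rho y)\le\rho^c g(y)$ to obtain approximation schemes. Zhang [9] gives an iteration bound for a different algorithm, with linear factors.

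Our simplification is to derive everything the algorithm requires of the reduced objective from one inequality of this scaling type, Lemma 1. It gives quasiconcavity, the validity and accuracy of both bounding methods, and the optimality of cluster points. A single estimate, valid at every iteration after the first, then replaces the limits of cones and hyperplanes. Section 2 contains the lemma and the reduction. Section 3 treats the cones and the bounds, and Section 4 the algorithm.

## 2. Reduction to Quasiconcave Minimization

Inequalities between vectors are componentwise. Put

$$T=\Big\{t\in\mathbb R^k_+:\prod_i t_i\ge1\Big\},\qquad \mathcal H=\Big\{t\in\mathbb R^k_+:\prod_i t_i=1\Big\},$$

and, for $t\in\mathbb R^k_+$,

$$\psi(t,x)=f_0(x)+\Big(\frac1k\sum_{i=1}^k t_if_i(x)\Big)^k,\qquad \varphi(t)=\min_{x\in G}\psi(t,x).$$

The set $T$ is convex because $\sum_i\log t_i$ is concave. The minima defining $f^*$ and $\varphi(t)$ are attained, since the $f_i$ are continuous and $G$ is compact. The second is a convex program, as the $k$th power of a nonnegative convex function is convex.

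Adding a constant to $f_0$ shifts $f$, $\varphi$ and all bounds on them by that constant. It changes no minimizer and no decision of the algorithm below. We therefore assume that $f_0\ge0$ on $G$.

**LEMMA 1.** *Let $S\subset\mathbb R^k_+$ be finite, $t\in\mathbb R^k_+$ and $\rho\ge1$. If some $v\in\operatorname{conv}S$ satisfies $v\le\rho t$, then*

$$\min_{s\in S}\varphi(s)\le\rho^k\varphi(t).$$

*Proof.* Let $x$ attain $\varphi(t)$. The linear form $L(s)=\frac1k\sum_i s_if_i(x)$ has positive coefficients, so $L(s)\le L(v)\le\rho L(t)$ for some $s\in S$. Hence $\varphi(s)\le f_0(x)+\rho^kL(t)^k\le\rho^k\varphi(t)$. ■

For $x\in G$, define $\tau(x)\in\mathcal H$ by

$$\tau_i(x)=\frac{\big(\prod_{j=1}^k f_j(x)\big)^{1/k}}{f_i(x)},\qquad i=1,\dots,k.$$

**THEOREM 2** ([3, Theorem 3]). *Let $f_1,\dots,f_k$ be positive on $G$. Then $\varphi$ is quasiconcave on $\mathbb R^k_+$, and the problem*

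$$(QCM)\qquad\min_{t\in T}\varphi(t)$$

*has optimal value $f^*$. If $x^*$ solves $(GCMP)$, then $\tau(x^*)$ solves $(QCM)$. If $t^*$ solves $(QCM)$ and $x^*$ attains $\varphi(t^*)$, then $x^*$ solves $(GCMP)$ and $t^*=\tau(x^*)$.*

*Proof.* Quasiconcavity is Lemma 1 with $\rho=1$ and $v=t$. For $t\in T$ and $x\in G$, the AM–GM inequality [1, Theorem 9] gives

$$\psi(t,x)\ \ge\ f_0(x)+\prod_{i=1}^k t_if_i(x)\ \ge\ f(x)\ \ge\ f^*.\tag{1}$$

Equality holds throughout exactly when the numbers $t_if_i(x)$ are all equal, $\prod_it_i=1$, and $x$ is optimal. The first two conditions together say that $t=\tau(x)$. Thus $\psi$ has minimum $f^*$ on $T\times G$, attained precisely at the pairs $(\tau(x^*),x^*)$ with $x^*$ optimal. Minimizing first over $x$ gives the remaining assertions. ■

## 3. Bounding and Branching Operations

We now describe the operations of [3] and prove what is needed about the initial cone (Section 3.1), the subdivision (Section 3.2) and the bounds (Section 3.3). All cones have their vertex at the origin.

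### 3.1. Construction of an Initial Cone

Given bounds $0<\underline f_i\le f_i\le\overline f_i$ on $G$, set

$$\underline t_i=\frac{\big(\prod_{j\ne i}\underline f_j\big)^{1/k}}{\overline f_i^{\,1-1/k}},\qquad c=\frac1{\prod_i\underline t_i}-1.$$

Then $\tau(x)\ge\underline t$ for all $x\in G$. Moreover $c>0$, unless $\underline f_i=\overline f_i$ for all $i$. In that case $(GCMP)$ is a convex program, and we set it aside as in [3].

The initial cone $K^0$ is generated by the linearly independent points $g^j=\underline t+c\,\underline t_je^j\in\mathcal H$, $j=1,\dots,k$, where $e^j$ is the $j$th unit vector. The next proof condenses that of [3, Proposition 5].

**PROPOSITION 3.** *Every optimal solution $t$ of $(QCM)$ lies in $K^0$.*

*Proof.* By Theorem 2, the numbers $y_i=t_i/\underline t_i$ are at least $1$ and have product $1+c$. Therefore $1+\sum_i(y_i-1)\le1+c$, that is, $\sigma:=\sum_iy_i/(k+c)\le1$. The coefficients $\lambda_j=(y_j-\sigma)/c$ are nonnegative and sum to $\sigma$. So the $i$th coordinate of $\sum_j\lambda_jg^j$ is $(\sigma+c\lambda_i)\underline t_i=t_i$. ■

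### 3.2. Subdivision

Fix a hyperplane that avoids the origin and meets every edge of $K^0$, for instance $\sum_it_i=1$. It cuts each simplicial cone $K\subseteq K^0$ in a simplex, the *base* of $K$, whose diameter we denote by $\delta(K)$.

Fix also $\alpha\in(0,\frac12]$. To *bisect* $K$, take a longest edge $[p,q]$ of its base and replace either $p$ or $q$ by $m=\alpha p+(1-\alpha)q$. The two resulting cones cover $K$. The *depth* of a cone is the number of bisections leading to it from $K^0$.

**PROPOSITION 4** (cf. [4, 8]). *Any $k-1$ successive bisections multiply the diameter of the base by at most $\theta=\sqrt{1-\alpha(1-\alpha)}<1$.*

*Proof.* Let $\delta$ be the starting diameter. For every point $u$ of a base being bisected,

$$\|m-u\|^2=\alpha\|p-u\|^2+(1-\alpha)\|q-u\|^2-\alpha(1-\alpha)\|p-q\|^2\le\theta^2\|p-q\|^2\le\theta^2\delta^2.$$

So an edge longer than $\theta\delta$ must join two of the $k$ starting vertices. While such an edge exists, each bisection removes a starting vertex. After $k-1$ bisections no such edge can remain. ■

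### 3.3. Lower and Upper Bounds

For $z\in\mathcal H$, let $\ell_z(t)=\frac1k\sum_it_i/z_i$. The tangent hyperplane to $\mathcal H$ at $z$ is $\{\ell_z=1\}$, and the AM–GM inequality gives

$$\ell_z(t)\ge1\qquad(t\in T).\tag{2}$$

Let $B(K)$ be the smallest box with sides parallel to the axes that contains the base of $K$. Let $C(K)$ be the set of positive multiples of points of $B(K)$.

Each bounding method specifies a finite set $S(K)\subset K\setminus\{0\}$ and a point $w(K)\in\mathcal H\cap C(K)$. The upper bound is $\varphi(w(K))$, and the lower bound is

$$\underline\varphi(K)=\min_{s\in S(K)}\varphi(s).$$

Write $\hat t^1,\dots,\hat t^k$ for the points where the edges of $K$ meet $\mathcal H$.

*Cutting plane method.* Take any $w=w(K)\in\mathcal H\cap C(K)$, and let $S(K)$ consist of the points where the edges of $K$ meet $\{\ell_w=1\}$. This includes the three variants of [3]. Two of them choose $w$ in $K$. The other takes the componentwise geometric mean of the $\hat t^j$, which is a multiple of the geometric mean of the vertices of the base, a point of $B(K)$.

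*Simplicial method $(k=2)$.* If $\hat t^1=(a,1/a)$ and $\hat t^2=(b,1/b)$, the tangents at these points meet at

$$s^0=\frac{2ab}{(a+b)^2}\,(\hat t^1+\hat t^2)\in K.$$

Take $S(K)=\{\hat t^1,s^0,\hat t^2\}$, and let $w(K)$ be the point of $\mathcal H$ on the ray through $s^0$.

Let $\mu>0$ be the smallest coordinate of any vertex of the base of $K^0$, and put $r(K)=1+\delta(K)/\mu$.

**PROPOSITION 5.** *For either method,*

$$\underline\varphi(K)\le\varphi(t)\quad(t\in K\cap T),\qquad\qquad\varphi(w(K))\le r(K)^{4k}\,\underline\varphi(K).$$

*Proof.* Each $t\in K\cap T$ is a nonnegative combination of points of $S(K)$ lying on one tangent hyperplane $\{\ell_z=1\}$. In the first method $z=w(K)$. In the second, the points are $s^0$ and $z=\hat t^j$, for $j=1$ or $2$. The coefficients sum to $\ell_z(t)$, so (2) gives $t\ge t/\ell_z(t)\in\operatorname{conv}S(K)$. Lemma 1 with $\rho=1$ yields the first inequality.

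Write $r=r(K)$ and $w=w(K)$. Corresponding coordinates of two points of $B(K)$ have their ratio in $[1/r,r]$. Hence, for $u,v\in C(K)$, the $k$ ratios $v_i/u_i$ are within a factor $r^2$ of one another. If their mean is at least $1$, it follows that $u\le r^2v$.

Now every $s\in S(K)$ satisfies $\ell_z(s)=1$ for some $z\in\mathcal H\cap C(K)$, and $\ell_w(z)\ge1$ by (2). Thus $w\le r^2z\le r^4s$, and Lemma 1 with $S=\{w\}$ gives $\varphi(w)\le r^{4k}\varphi(s)$. ■

## 4. The Conical Algorithm

### 4.1. General Case

Fix a tolerance $\varepsilon\ge0$ and a bounding method. A feasible point is *$\varepsilon$-optimal* if its value is at most $f^*+\varepsilon$. For positive factors, the algorithm of [3] reads as follows.

**Algorithm SOLQCM**

*Step 0* **(initialization).** Put $\mathcal L=\{K^0\}$ and $\overline\varphi=+\infty$, and evaluate $\underline\varphi(K^0)$.

*Step 1* **(subdivision).** Select a cone of $\mathcal L$ with least lower bound, bisect it, and replace it in $\mathcal L$ by its two parts.

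*Step 2* **(bounding).** For each part $K$, evaluate $\underline\varphi(K)$ and $\varphi(w(K))$. Whenever $\varphi(w(K))<\overline\varphi$, record $\overline t=w(K)$ and $\overline\varphi=\varphi(\overline t)$.

*Step 3* **(fathoming).** Keep in $\mathcal L$ only the cones with $\underline\varphi(K)<\overline\varphi-\varepsilon$. Stop if none remains, and otherwise go to Step 1.

**THEOREM 6** ([3, Theorem 15]). *Let $f_1,\dots,f_k$ be positive on $G$, and use the cutting plane method or, if $k=2$, either method. If SOLQCM stops, then $\overline t$ is $\varepsilon$-optimal for $(QCM)$. If it does not stop, then $\varepsilon=0$, $\overline\varphi\to f^*$, and every cluster point of the points $\overline t$ solves $(QCM)$.*

*Proof.* At any stage, the listed and discarded cones together cover $K^0$. By Propositions 3 and 5, one of them, say $K'$, has $\underline\varphi(K')\le f^*$. If $K'$ has been discarded, then $\overline\varphi-\varepsilon\le f^*$, because $\overline\varphi$ never increases. This proves the first assertion.

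Consider the moment when a cone $K\ne K^0$ is selected. It survived the preceding Step 3, so $\underline\varphi(K)<\overline\varphi-\varepsilon$. Also $\underline\varphi(K)\le f^*$: this follows from the selection rule if $K'$ is listed, and from $\overline\varphi-\varepsilon\le f^*$ if it is not. Since $\overline\varphi\le\varphi(w(K))$ by Step 2, Proposition 5 gives

$$\max\{\varepsilon,\ \overline\varphi-f^*\}\ \le\ \overline\varphi-\underline\varphi(K)\ \le\ \big(r(K)^{4k}-1\big)f^*.\tag{3}$$

There are at most $2^d$ cones of depth $d$, and none is selected twice. In an infinite run the depth of the selected cone therefore tends to infinity, and $r(K)\to1$ by Proposition 4. As $\overline\varphi\ge f^*$, (3) forces $\varepsilon=0$ and $\overline\varphi\to f^*$.

Finally, a cluster point $t$ of the points $\overline t$ lies in the closed set $\mathcal H$, so its coordinates are positive. For each $\rho>1$ we then have $t\le\rho\overline t$ at infinitely many iterations. At these iterations $\varphi(t)\le\rho^k\overline\varphi$ by Lemma 1. Hence $\varphi(t)\le\rho^kf^*$ for all $\rho>1$, and $t$ is optimal. ■

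**REMARK 7.** Let $\varepsilon>0$, and choose an integer $d\ge1$ with

$$\big((1+\theta^d\delta(K^0)/\mu)^{4k}-1\big)f^*<\varepsilon.$$

By (3) and Proposition 4, every selected cone has depth less than $(k-1)d$. The algorithm thus performs fewer than $2^{(k-1)d}$ iterations.

**REMARK 8.** If $\overline x$ attains $\varphi(\overline t)$, then $f(\overline x)\le\varphi(\overline t)$ by (1). At termination, $\overline x$ is therefore $\varepsilon$-optimal for $(GCMP)$. The modification of Step 2 introduced for this purpose in [3, Section 4.1] is not needed.

### 4.2. Special Cases

*Nonnegative factors.* Let $\varepsilon>0$ and allow $f_1,\dots,f_k$ to vanish on $G$. Following [3], let $\tilde f$ be the least value of $f_0$ at a point of $G$ where some factor vanishes, or $+\infty$ if there is no such point. It is obtained from $k$ convex programs. All factors are positive on the compact convex set

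$$G'=\{x\in G:f_0(x)\le\tilde f-\varepsilon\},$$

while $f\ge f_0>\tilde f-\varepsilon$ on $G\setminus G'$.

If $G'$ is empty, a point attaining $\tilde f$ is $\varepsilon$-optimal. Otherwise, run the algorithm on $G'$, starting from $\overline\varphi=\tilde f$. The proofs of termination and of the final inequality $\overline\varphi\le\min_{G'}f+\varepsilon$ do not use the starting value of $\overline\varphi$. Since also $\overline\varphi\le\tilde f$, we obtain $\overline\varphi\le\min_Gf+\varepsilon$. Thus $\overline x$ is $\varepsilon$-optimal on $G$ if Step 2 made an update, and a point attaining $\tilde f$ is $\varepsilon$-optimal if it did not.

*Subdivision through $w(K)$.* For $k=2$, it is also proposed in [3] to split $K$ along the ray through $w(K)$. In one cutting plane variant this ray passes through the midpoint of the base, which is the case $\alpha=\frac12$. In the other two, and in the simplicial method, $w(K)=(\sqrt{ab},1/\sqrt{ab})$, so each split halves $|\log(a/b)|$. The diameters of the bases again tend to zero uniformly with the depth. The proof of Theorem 6 uses Proposition 4 only for this fact, so the theorem holds for these rules too.

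## References

1. Hardy, G.H., Littlewood, J.E. and Pólya, G. (1952), *Inequalities*, second edition, Cambridge University Press, Cambridge.
2. Horst, R. and Tuy, H. (1993), *Global Optimization (Deterministic Approaches)*, second edition, Springer-Verlag, Berlin.
3. Jaumard, B., Meyer, C. and Tuy, H. (1997), Generalized Convex Multiplicative Programming via Quasiconcave Minimization, *Journal of Global Optimization* **10**, 229–256.
4. Kearfott, B. (1978), A Proof of Convergence and an Error Bound for the Method of Bisection in $\mathbb R^n$, *Mathematics of Computation* **32**, 1147–1153.
5. Kuno, T., Yajima, Y. and Konno, H. (1993), An Outer Approximation Method for Minimizing the Product of Several Convex Functions on a Convex Set, *Journal of Global Optimization* **3**, 325–335.
6. Mittal, S. and Schulz, A.S. (2013), An FPTAS for Optimizing a Class of Low-Rank Functions over a Polytope, *Mathematical Programming* **141**, 103–120.
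7. Qian, L., Yu, W., Si, P., Zhao, J., Yang, P., Cao, X. and Lam, K.-Y., A Unified Successive Approximation Framework for General Coupled Multiplicative and Fractional Optimization: HM-GM-AM-QM Transforms and Applications, arXiv:2412.05828.
8. Tuy, H. (1991), Effect of the Subdivision Strategy on Convergence and Efficiency of Some Global Optimization Algorithms, *Journal of Global Optimization* **1**, 23–36.
9. Zhang, B., Outer-Space Branch-and-Bound Algorithm for Generalized Linear Multiplicative Programs, arXiv:2312.15384.
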